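# Mass Is Conserved, Slopes Are Independent: A Short Proof of the Jaccard Calibration Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Dewasurendra (2026) and Zhang (2026b) showed that the instance-wise Jaccard loss $L$ on $s$ labels has convex calibration dimension

$$2^{s-1}\;\le\;\mathrm{CCdim}(L)\;\le\;2^s-1.$$

We prove the same bounds, for every $s\ge1$, in about a page. Both earlier proofs use min-wise hashing, Möbius inversion, a calculation with binomial sums, and the feasible-subspace theorem of Ramaswamy and Agarwal. We keep their factorial outcome weights but need none of these four tools. Positive definiteness reduces to a $2\times2$ matrix. The Bayes ties follow from conservation of mass. Fenchel duality then supplies $2^{s-1}$ vectors in the prediction space, and calibration forces them to be linearly independent.

## 1 Introduction

In multi-label prediction and segmentation, a guess $B$ for a label set $A$ is often scored by the Jaccard ratio $|A\cap B|/|A\cup B|$. Training usually minimizes a convex surrogate in its place. A surrogate is calibrated if its near-minimizers decode to optimal guesses under every outcome law. The convex calibration dimension counts the real coordinates that such a surrogate needs (Ramaswamy and Agarwal, 2016).

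For the related Dice score on $s$ labels, this number has order $s^2$ (Zhang et al., 2020; Zhang, 2026a). For the Jaccard loss $L$, Dewasurendra (2026) and Zhang (2026b) proved

$$2^{s-1}\le \mathrm{CCdim}(L)\le 2^s-1. \tag{1}$$

Their lower bounds follow a common plan. They show that the score matrix is positive definite, using random permutations and Möbius inversion. They verify with binomial sums that $2^{s-1}+1$ reports tie under factorial outcome weights. They then compute the feasible directions of a Bayes region and invoke Theorem 16 of Ramaswamy and Agarwal (2016), whose own proof is a limiting argument with approximate subgradients.

We use the same weights and replace each of the three steps. Writing $1/|A\cup B|$ as an integral turns the score matrix into a mixture of Kronecker powers of $2\times2$ matrices. The expected score of each tied report is one fixed total mass, redistributed in a way that depends on the report, so no sum has to be evaluated.

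The largest saving is in the last step. We place an affine function below each surrogate loss so that the weighted sum of these functions is the optimal risk. Perturbing the weights along a linear dependence among their slopes at most doubles the surrogate regret. Calibration then prevents the perturbation from breaking any tie, and positive definiteness forces it to be zero. This argument starts from the definition of calibration and does not require a minimizer to exist. The only theorem it quotes is Fenchel duality.

## 2 Setting and Convex Duality

Let $s\ge1$, and let $\mathcal Y$ be the family of subsets of $\{1,\dots,s\}$. Its members serve as outcomes and as reports. The symmetric score matrix $J$ and the loss $L$ are given by

$$J(A,B)=\frac{|A\cap B|}{|A\cup B|},\qquad J(\varnothing,\varnothing)=1,\qquad L(A,B)=1-J(A,B). \tag{2}$$

Under an outcome law $w$, report $B$ has expected score $(Jw)_B$. The maximizers are the *Bayes reports*, and we write $\mathrm{opt}(w)$ for the set of them.

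A *convex surrogate of dimension $d$* is a family of convex functions $\psi_A:C\to[0,\infty)$, $A\in\mathcal Y$, on a nonempty convex set $C\subseteq\mathbb R^d$, together with a link $\mathrm{pred}:C\to\mathcal Y$. Its regret is

$$\mathrm{reg}(u,w)=w^\top\psi(u)-\inf_{C}w^\top\psi .$$

The surrogate is *calibrated* if each law $w$ has a $\delta>0$ such that

$$\mathrm{reg}(u,w)<\delta\quad\Longrightarrow\quad \mathrm{pred}(u)\in\mathrm{opt}(w). \tag{3}$$

This restates the usual requirement that the infimum of the risk over wrongly decoded points exceed its infimum over $C$. The least dimension of a calibrated convex surrogate is $\mathrm{CCdim}(L)$. Rescaling $w$ only rescales $\delta$, so we may apply (3) to any nonnegative vector $w$ without normalizing it.

We quote the following textbook fact.

**Fenchel duality.** *Let $f_1,\dots,f_n$ be real-valued convex functions on a nonempty convex set $C\subseteq\mathbb R^d$, and suppose that $m=\inf_C\sum_i f_i$ is finite. Then there are affine functions $\ell_i$ on $\mathbb R^d$ with $\ell_i\le f_i$ on $C$ and $\sum_i\ell_i\equiv m$.*

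This is Theorem 16.4 of Rockafellar (1970), evaluated at the origin with each $f_i$ set to $+\infty$ outside $C$. Its hypothesis, that the domains share a relative interior point, holds because they all equal $C$. It gives vectors $y_i$ with $\sum_i y_i=0$ and $\sum_i f_i^*(y_i)=-m$, where $f_i^*$ is the convex conjugate. Take $\ell_i(u)=\langle y_i,u\rangle-f_i^*(y_i)$. No closedness or continuity is assumed.

## 3 A Two-by-Two Reduction

**Lemma 1 (Definiteness).** *If $v\in\mathbb R^{\mathcal Y}$ is nonzero, then $v^\top Jv>0$.*

*Proof.* Count $A\cap B$ one label at a time and use $1/k=\int_0^1t^{k-1}\,dt$. This gives

$$v^\top Jv=v_\varnothing^2+\sum_{x=1}^s\int_0^1\sum_{A,B\ni x}v_Av_B\,t^{|A\cup B|-1}\,dt. \tag{4}$$

Each label other than $x$ contributes to $t^{|A\cup B|-1}$ a factor $1$ if it lies in neither set, and a factor $t$ otherwise. Hence

$$\bigl(t^{|A\cup B|-1}\bigr)_{A,B\ni x}=\begin{pmatrix}1&t\\ t&t\end{pmatrix}^{\otimes(s-1)}.$$

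For $0<t<1$ the $2\times2$ matrix is positive definite, and therefore so is its Kronecker power. Thus (4) is positive unless $v$ vanishes at $\varnothing$ and at every set containing a label. □

## 4 Bayes Ties by Conservation of Mass

Let $\mathcal A$ consist of the $2^{s-1}$ sets that contain label $1$, and put $c=\sum_{A\in\mathcal A}1/|A|!$. Up to scale, the weights of Dewasurendra (2026) and Zhang (2026b) are

$$w_A=\frac1{(|A|-1)!}\quad(A\in\mathcal A),\qquad w_\varnothing=c,\qquad w_A=0\quad\text{otherwise}. \tag{5}$$

**Lemma 2 (Ties).** *Every report in $\mathcal A\cup\{\varnothing\}$ is a Bayes report for the weights (5).*

*Proof.* Fix $B\in\mathcal A$ and place mass $1/|A|!$ on each $A\in\mathcal A$. Split the mass at $A$ into equal shares, one for each $x\in A\cup B$, and send the share of $x$ to $A\cup\{x\}$.

A set $A\in\mathcal A$ receives $|A|$ shares from itself, and one share from $A\setminus\{x\}$ for each $x\in A\cap B$ other than $1$. All these senders have the same union with $B$. The new mass at $A$ is therefore

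$$\frac1{|A\cup B|}\left(\frac{|A|}{|A|!}+\frac{|A\cap B|-1}{(|A|-1)!}\right)=w_A\,J(A,B). \tag{6}$$

The total mass is still $c$, and $J(\varnothing,B)=0$, so $(Jw)_B=c$. The empty report also scores $w_\varnothing=c$.

Any other report is nonempty and omits label $1$. Inserting that label lowers its score against no outcome in $\mathcal A\cup\{\varnothing\}$, so it scores at most $c$. □

## 5 Exponentially Many Independent Slopes

The next lemma uses only convexity.

**Lemma 3 (Slopes).** *For any convex surrogate of dimension $d$ and any $w\in\mathbb R_+^{\mathcal Y}$, there are vectors $g_A\in\mathbb R^d$, indexed by the support of $w$, with the following property. If $|v|\le w$ coordinatewise and $\sum_Av_Ag_A=0$, then*

$$\mathrm{reg}(u,w\pm v)\le2\,\mathrm{reg}(u,w)\qquad\text{for all }u\in C. \tag{7}$$

*Proof.* All sums run over the support of $w$. Fenchel duality, applied to the functions $w_A\psi_A$, gives affine functions $\ell_A\le\psi_A$ with $\sum_Aw_A\ell_A\equiv\inf_Cw^\top\psi$. Let $g_A$ be the gradient of $\ell_A$.

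For $v$ as in the statement, $\sum_A(w_A\pm v_A)\ell_A$ is a constant. It lies below $(w\pm v)^\top\psi$ on $C$, so it is at most the infimum of that function. Since $w\pm v\le2w$,

$$\mathrm{reg}(u,w\pm v)\le\sum_A(w_A\pm v_A)\bigl(\psi_A(u)-\ell_A(u)\bigr)\le2\sum_Aw_A\bigl(\psi_A(u)-\ell_A(u)\bigr)=2\,\mathrm{reg}(u,w).$$

□

**Theorem 4 (Dewasurendra, 2026; Zhang, 2026b).** *For every $s\ge1$,*

$$2^{s-1}\le\mathrm{CCdim}(L)\le2^s-1.$$

*Proof.* Proposition 5 below gives the upper bound. Suppose that a calibrated convex surrogate has dimension $d<2^{s-1}$. Take $w$ from (5) and the vectors $g_A$ from Lemma 3. Since $|\mathcal A|>d$, some nonzero $v$ supported on $\mathcal A$ satisfies $\sum_Av_Ag_A=0$. Scale it so that $|v|\le w$.

Choose $u$ with $\mathrm{reg}(u,w)$ sufficiently small. By (7) and (3), the report $B^*=\mathrm{pred}(u)$ is Bayes for both $w+v$ and $w-v$. For every $B\in\mathcal A\cup\{\varnothing\}$, this gives the first inequality in

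$$\bigl|(Jv)_B-(Jv)_{B^*}\bigr|\;\le\;(Jw)_{B^*}-(Jw)_B\;\le\;0, \tag{8}$$

and Lemma 2 gives the second. So $Jv$ is constant on $\mathcal A\cup\{\varnothing\}$, and the constant is $(Jv)_\varnothing=v_\varnothing=0$. Since $v$ is supported on $\mathcal A$, we get $v^\top Jv=0$, contradicting Lemma 1. □

The same proof handles the convention $J(\varnothing,\varnothing)=0$, for which both earlier papers obtain the lower bound $2^{s-1}-1$. The reports in $\mathcal A$ remain Bayes for $w$, and their block of $J$ is unchanged. If $d<2^{s-1}-1$, we can also require $\sum_Av_A=0$. Then (8) makes $Jv$ constant on $\mathcal A$, and again $v^\top Jv=0$.

## 6 The Square-Loss Upper Bound

The upper bound is the standard one for any loss with $2^s$ outcomes.

**Proposition 5 (Estimating the law).** *There is a calibrated convex surrogate of dimension $2^s-1$.*

*Proof.* Let $C$ be the probability simplex on $\mathcal Y$, identified affinely with a subset of $\mathbb R^{2^s-1}$. Set $\psi_A(q)=\|q-e_A\|_2^2$, where $e_A$ is the point mass at $A$, and choose any $\mathrm{pred}(q)\in\mathrm{opt}(q)$. For a law $p$, expanding the square gives $\mathrm{reg}(q,p)=\|q-p\|_2^2$. The finitely many reports that are suboptimal for $p$ stay suboptimal for all $q$ near $p$. Hence (3) holds. □

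## 7 Related Work and Scope

**The two earlier proofs.** Theorem 4, the weights (5), and the plan of combining Bayes ties with definiteness are due to Dewasurendra (2026) and Zhang (2026b). Dewasurendra perturbs the weights to a law of full support before counting feasible directions. Zhang works directly on their support, as we do, and his is the shorter of the two arguments. The identity $(Jw)_B=c$ is Zhang's Lemma 5.1, and its independence of $B$ is part of Dewasurendra's Lemma 3. Both authors group outcomes by cardinalities and manipulate binomial sums. The redistribution (6) replaces those calculations.

**Dimension lower bounds.** The idea of perturbing a law along a linear dependence among subgradients comes from Ramaswamy and Agarwal (2016). Finocchiaro et al. (2021) gave a short form of that argument for surrogates whose risks attain their minima. Lemma 3 is a version of the same idea. Its slopes come from a dual optimum, which exists even when the risk has no minimizer. One choice of slopes then serves all near-minimizers, so neither a limit nor an attainment assumption is needed.

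**The Jaccard kernel.** Positive semidefiniteness goes back to Gower (1971). Bouchard et al. (2013) proved strict definiteness on nonempty sets through an infinite sum of semidefinite matrices. The two 2026 proofs recover it from the min-wise hashing identity of Broder (1997). The integral in (4) is the classical device for Hilbert and Cauchy matrices, which Zhang (2026a) applies to the Dice denominator.

The contribution here is the proof. It covers the same surrogates as the earlier ones, including nonsmooth losses, domains that are open or unbounded, and arbitrary links. It does not narrow the gap between the two sides of (1).
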